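# Regular Constraint Propagation Beyond the Orderable Fragment

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular constraint propagation (RCP) refutes string constraints by pushing regular languages forwards and backwards through string functions. Hague, Jeż, Lin, Markgraf and Rümmer proved it complete for orderable constraints, an acyclic class that covers the straight-line and chain-free fragments. We prove that the same four proof rules are complete for a strictly larger class, the *unwindable* constraints, which may contain cycles. Completeness here means that a refutation exists; its case splits must be chosen suitably.

The class contains every constraint, of any shape, whose equations are *rigid*. These are given by rational functions that are boundedly many-to-one and change lengths by a bounded amount, possibly followed by reversal. It also contains Post's correspondence problem for injective morphisms of bounded balance.

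We also prove a converse. Suppose that all we know about each equation is its variables and whether it is forwardable, backwardable, both, or rigid (with or without reversal). A polynomial-time algorithm decides whether RCP refutes every unsatisfiable constraint that fits this description. Adding the Cut rule does not change the answer.

## 1 Introduction

Many string solvers keep a regular language for each variable and refine these languages using the equations of the input. Hague et al. [12] studied this method as a proof system, RCP. Their main theorem says that RCP refutes every unsatisfiable *orderable* constraint. Such a constraint can be taken apart by repeatedly deleting an equation one side of which has only variables that occur nowhere else. The theorem covers the straight-line [8, 15] and chain-free [1] fragments.

Orderability fails when a string is compared with a transformed copy of itself, or when two computations on one input must agree. Even the one-domino instance of Post's correspondence problem (PCP) that motivates [12] is not orderable. The difficulty is that RCP records facts about single variables, whereas a cycle asks whether two strings are equal, and equality is not a finite union of products of regular languages.

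We show that, for many cycles, the other equations restrict the two strings so much that finitely many regular tests do decide their equality.

**Contributions.** Our **first contribution** is that RCP, with no new rule, is complete for the unwindable constraints (Theorem 4.2), which strictly include the orderable ones. They also include all systems of rigid equations and all PCP instances with injective morphisms of bounded balance, in both cases with arbitrary regular constraints. Our **second contribution** is an exact, polynomial-time classification of the labelled shapes on which RCP is complete for every choice of functions and regular constraints (Theorem 5.1). Our **third contribution** is that neither bound in the definition of rigidity can be dropped (Proposition 5.3). In particular, RCP is incomplete for the weakly chaining fragment of [1].

**Organization.** Section 2 gives examples and Section 3 fixes the proof system. Section 4 proves completeness and Section 5 gives the lower bounds. Sections 6 and 7 discuss related work and open problems. The appendices contain the remaining proofs.

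## 2 Motivating Examples

The following constraints are unwindable. None is orderable, because every variable occurs twice in the equations.

### 2.1 Comparing Two Encodings

Over $\{0,1\}$, let inc add one modulo $2^{|x|}$, and let gray replace each bit after the first by its exclusive or with the preceding bit. The constraint

$$x\in\{0,1\}^+\ \land\ y=\mathrm{inc}(x)\ \land\ u=\mathrm{gray}(x)\ \land\ u=\mathrm{gray}(y)$$

says that two consecutive counter values have the same Gray code. Both functions permute $\{0,1\}^+$, so propagating that language yields no conflict. Splitting on the last bit of $x$ does: inc flips this bit, and gray turns it into the parity of the number of ones.

### 2.2 Palindromes

Let $K$ consist of the words of even length with an odd number of $b$'s. The constraint $x\in K\land x=\mathrm{rev}(x)$ is unsatisfiable, although $\mathrm{rev}(K)=K$. Here one splits on the parity of the number of $b$'s at even positions. We show that a suitable split exists for every regular language without palindromes.

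### 2.3 Post's Correspondence Problem

A PCP instance with morphisms $g,h$ is the constraint

$$w\in A^+\ \land\ y=g(w)\ \land\ z=h(w)\ \land\ y=z .$$

As PCP is undecidable, RCP cannot refute all unsatisfiable instances. Section 4.3 gives a class for which it can, and this class contains the example of [12].

## 3 The RCP Proof System

### 3.1 String Constraints

Let $\Sigma$ be a finite alphabet with at least two letters $a,b$. A *constraint* is a finite set of regular constraints $x\in K$ and equations $x=f(y_1,\dots,y_k)$, read as a conjunction. Here $k\ge1$, the function $f$ is total, and the $y_i$ are distinct. A term such as $yy$ is a unary function of $y$. The variable $x$ may be one of the $y_i$.

As in [12], every variable carries the default constraint $x\in\Sigma^*$. We write $L_x$ for the intersection of the regular constraints on $x$. An *extension* of $\psi$ is obtained by adding regular constraints, and $\psi-\varphi$ is $\psi$ without the equation $\varphi$.

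A function is *forwardable* if the image of a product of regular languages is effectively regular. It is *backwardable* if the preimage of a regular language is effectively a finite union of products of regular languages. Every function in a constraint has at least one of these properties and comes with the corresponding algorithm. Rational functions and reversal have both.

### 3.2 Proof Rules

Read from conclusion to premises, the rules of [12] are as follows.

- **Close** ends a branch on which some $L_x$ is empty.
- **Intersect** adds an intersection of regular constraints on one variable.
- **Fwd-Prop** takes $x=f(\bar y)$ and constraints $y_i\in K_i$, and adds $x\in f(K_1,\dots,K_k)$.
- **Bwd-Prop** takes $x=f(\bar y)$, a constraint $x\in K$, and any decomposition of $f^{-1}(K)$ into finitely many regular products. For each product $K_1\times\dots\times K_k$ there is a premise that adds all $y_i\in K_i$.

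A *refutation* is a finite proof tree with all branches closed. The rules are sound [7, 12], and a refutation stays valid if the same equation is added to all its nodes. The **Cut** rule, which branches on $x\in K$ and $x\in\Sigma^*\setminus K$ for a regular $K$, is not part of RCP.

### 3.3 Relations on Words

A relation is *rational* if a finite transducer defines it, and *automatic* if an automaton reading its components synchronously defines it. We write $R;S$ for composition from left to right. We use the following known facts.

1. Rational relations are closed under union, inverse, composition, restriction of either component to a regular language, and simultaneous reversal of both components [4].
2. A rational relation on which $\big||u|-|v|\big|$ is bounded is automatic [11].
3. Relations that are first-order definable from automatic relations are automatic [6]. The prefix order is automatic, and the unary automatic relations are the regular languages.
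4. A language is regular if and only if it is definable in monadic second-order logic (MSO), by the Büchi–Elgot–Trakhtenbrot theorem.

A relation $R$ is *colourable* if $\Sigma^*$ has a finite partition into regular languages, called colours, such that $u$ and $v$ have different colours for all $(u,v)\in R$.

Write $\mathrm{lcp}(u,v)$ for the longest common prefix. The *forks* of $u$ in $R$ are the words $\mathrm{lcp}(u,v)$ with $v\ne u$ and $(u,v)\in R\cup R^{-1}$. The relation has *bounded forking* if the number of forks of a word is bounded by a constant. This holds in particular if $R$ has *bounded degree*, meaning that the number of $v$ with $(u,v)\in R\cup R^{-1}$ is bounded.

A relation is *rigid of sign $+$* if it is rational, has bounded length difference, and has bounded degree. It is *rigid of sign $-$* if $R;\mathrm{rev}$ is rigid of sign $+$.

By fact 1, rigidity of either sign is preserved by inverse, regular restriction, and finite union of relations of that sign. Rigid relations are also closed under composition, with the signs multiplying, because $R\mapsto \mathrm{rev};R;\mathrm{rev}$ preserves sign $+$. By fact 2, a rigid relation of sign $+$ is automatic with bounded forking.

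## 4 Completeness and Decidability

Let $\varphi$ be an equation $x=f(\bar y)$ of $\psi$. We collect the values that its two sides can take when everything else holds:

$$\mathrm{Gap}(\psi,\varphi)=\{(\sigma(x),f(\sigma(\bar y))) : \sigma\text{ solves }\psi-\varphi,\ f(\sigma(\bar y))\in L_x\}.$$

Then $\psi$ is unsatisfiable if and only if this relation is irreflexive. Passing to an extension can only shrink the relation. If it is colourable, RCP need not compare the two sides of $\varphi$: it suffices to force them into the same colour. We now give conditions under which irreflexivity implies colourability.

### 4.1 Unwindable Constraints

An equation $\varphi$ of the form $x=g(y)$ is *rigid of sign $s$* if $g$ is forwardable and backwardable and

$$R_\varphi=\{(u,g(u)):u\in L_y,\ g(u)\in L_x\}$$

is rigid of sign $s$. Examples are concatenation with constants, deletion of the first letter, reversal, and every length-preserving rational function that is injective on $L_y$.

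We view rigid equations as edges of an undirected multigraph on the variables. Loops and pairs of parallel edges count as simple cycles. A simple cycle is *isolated* if its variables occur in no equation outside it.

Consider the following conditions on an equation $\varphi$ of the form $x=f(\bar y)$ in $\psi$. Occurrences are counted in equations only.

- **(B)** $f$ is backwardable and $x$ occurs once.
- **(F)** $f$ is forwardable and each $y_i$ occurs once.
- **(P)** $f$ is forwardable and backwardable, and $\mathrm{Gap}(\psi,\varphi)$ is contained in an automatic relation with bounded forking.
- **(C)** $\varphi$ lies on an isolated cycle of rigid equations.

**Definition 4.1.** A constraint is *unwindable* if all its equations can be deleted one after another, so that each satisfies (B), (F), (P) or (C) at the moment of its deletion.

The orderable constraints of [12] are those for which (B) and (F) suffice.

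**Theorem 4.2.** Every unsatisfiable extension of an unwindable constraint has an RCP refutation. The refutation can be chosen so that each branch propagates through each equation at most once in each direction.

**Corollary 4.3.** There is a single procedure that decides satisfiability of all unwindable constraints.

Indeed, one enumerates assignments and refutations in parallel. Both can be checked with the given image and preimage algorithms. The procedure never tests (P), and we do not claim that (P) is decidable.

The proof of the theorem uses four lemmas, proved in Appendix A. Say that a partial proof tree with root $\Gamma$ *discharges* $\varphi$ if each leaf is an extension $\Gamma'$ of $\Gamma$ such that $\Gamma'-\varphi$ is unsatisfiable. The first lemma is the argument of [12].

**Lemma 4.4.** If $\Gamma$ is unsatisfiable and $\varphi$ satisfies (B) or (F), then Intersect and one propagation through $\varphi$ discharge $\varphi$.

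**Lemma 4.5.** Suppose that the function of $\varphi$ is forwardable and backwardable and that $\mathrm{Gap}(\Gamma,\varphi)$ is colourable. Then Intersect, one Bwd-Prop through $\varphi$, and one Fwd-Prop through $\varphi$ on each branch discharge $\varphi$.

**Lemma 4.6.** If $R$ is automatic and has bounded forking, then $\{(u,v)\in R:u\ne v\}$ is colourable.

**Lemma 4.7.** Every irreflexive rigid relation, of either sign, is colourable.

*Proof of Theorem 4.2.* We use induction on the number of equations of the unwindable constraint $\psi$. Let $\Gamma$ be an unsatisfiable extension. If there are no equations, Close applies. Otherwise let $\varphi$ be the first equation deleted in Definition 4.1. We show that it can be discharged from $\Gamma$.

For (B) and (F) this is Lemma 4.4. For (P) and (C), Lemma 4.5 reduces the task to colouring $\mathrm{Gap}(\Gamma,\varphi)$, which is irreflexive.

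In case (P), this relation is contained in $\mathrm{Gap}(\psi,\varphi)$, hence in an automatic relation with bounded forking. Lemma 4.6 colours it.

In case (C), let $\varphi$ be $x=g(y)$. If the part of $\Gamma$ outside the cycle is unsatisfiable, the gap is empty. Otherwise follow the cycle from $x$ to $y$ avoiding $\varphi$, and return through $\varphi$. Compose the relations $R_{\varphi'}$ or their inverses along the way, using the languages of $\Gamma$. Since the cycle is simple and isolated, the result is exactly $\mathrm{Gap}(\Gamma,\varphi)$. Each factor is a regular restriction of a rigid relation, so the gap is rigid. Lemma 4.7 colours it.

For each resulting leaf $\Gamma'$, the constraint $\Gamma'-\varphi$ is an unsatisfiable extension of the unwindable constraint $\psi-\varphi$. By induction it has a refutation of the required form. Adding $\varphi$ to all its nodes gives a refutation of $\Gamma'$ that does not use $\varphi$ again. ∎

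### 4.2 Rigid Constraints Are Unwindable

Label each equation with a property that it has: `fwd`, `bwd`, `both`, or a sign $+$ or $-$ for rigidity. The following algorithm reads only the variables and the labels. The sign of a walk is the product of the signs of its edges, and the empty walk has sign $+$.

> **Algorithm 1.** As long as possible, delete an equation $\varphi$ that, according to the labels, satisfies (B), (F), (C) or
>
> **(W)** $\varphi$ is a rigid equation $x=g(y)$ of sign $s$, and the other remaining rigid equations contain a walk of sign $s$ from $x$ to $y$.
>
> Accept if no equation remains.

Condition (W) is a reachability question on pairs of a variable and a sign, so the algorithm runs in polynomial time.

**Theorem 4.8.** Every constraint accepted by Algorithm 1 is unwindable. The algorithm accepts every constraint in which all equations are labelled rigid.

**Corollary 4.9.** RCP refutes every unsatisfiable conjunction of rigid equations and regular constraints.

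Call a nonempty set of labelled equations *stuck* if the algorithm can delete none of them. A *cluster* is a connected component of its multigraph of equations labelled rigid. It may be a single variable.

**Lemma 4.10.** In a stuck set, each cluster has at most one simple cycle, and such a cycle has sign $-$. Moreover, some equation is not labelled rigid.

*Proof.* Every edge of a simple cycle of sign $+$ satisfies (W), so all simple cycles have sign $-$.

Suppose a cluster has two of them, and take an edge $\varphi$ that lies on one but not on the other. Without $\varphi$ the cluster is still connected and has a cycle of sign $-$. It therefore has walks of both signs between any two vertices, so $\varphi$ satisfies (W), a contradiction.

Finally, suppose all equations are rigid. As (B) and (F) fail, all vertices have degree at least two. A connected multigraph with at most one cycle has no more edges than vertices, so all degrees equal two. Each cluster is then an isolated cycle, and (C) applies, a contradiction. ∎

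*Proof of Theorem 4.8.* We show that (W) implies (P). Composition along the walk gives a rigid relation $Q$ of sign $s$ that contains $(\sigma(x),\sigma(y))$ for every solution $\sigma$ of $\psi-\varphi$. Thus $\mathrm{Gap}(\psi,\varphi)\subseteq Q;R_\varphi$. This relation is rigid of sign $+$, hence automatic with bounded forking. The second claim follows from Lemma 4.10. ∎

### 4.3 Injective PCP Instances of Bounded Balance Are Unwindable

Condition (P) also covers cycles that are not rigid. Call two words *comparable* if one is a prefix of the other. Morphisms $g,h$ have *bounded balance* on $A^*$ if $\big||g(w)|-|h(w)|\big|$ is bounded over those $w\in A^*$ for which $g(w)$ and $h(w)$ are comparable.

**Theorem 4.11.** If $g,h$ are injective on $A^*$ and have bounded balance there, then

$$w\in A^*\ \land\ y=g(w)\ \land\ z=h(w)\ \land\ y=z$$

and all its extensions are unwindable.

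*Proof.* For a prefix $p$ of $u=ps$, write $u_p=p\#s$, where $\#$ is a new letter. Let

$$D_g=\{g(w)_p : w\in A^*,\ p=\mathrm{lcp}(g(w),h(w))\},$$

and define $D_h$ in the same way.

A finite transducer computes $g(w)_p$ from $w$. While the images of the input read so far are comparable, it outputs their common prefix and stores the bounded overhang. At the first mismatch, or at the end of the input, it outputs $\#$ and then the rest of $g(w)$. Hence $D_g$ is regular, and so is $D_h$. By fact 3, the relation

$$R=\{(u,v): u_p\in D_g\text{ and }v_p\in D_h\text{ for }p=\mathrm{lcp}(u,v)\}$$

is automatic.

By injectivity, a word has at most one marking in $D_g$ and at most one in $D_h$, so it has at most two forks in $R$. Since $R$ contains all pairs $(g(w),h(w))$, the equation $y=z$ satisfies (P). The other two equations are then deleted by (B). ∎

The same proof applies when $g$ and $h$ are written as straight-line sequences of `replaceAll` operations.

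## 5 Lower Bounds

A *shape* is a finite set of equations with pairwise distinct, uninterpreted function symbols, labelled as in Section 4.2. Only unary symbols may carry a sign. An *instance* interprets the symbols and adds regular constraints so that every equation has the property named by its label.

**Theorem 5.1.** For every shape, the following are equivalent.

1. Algorithm 1 accepts the shape.
2. Every unsatisfiable instance has an RCP refutation.
3. Every unsatisfiable instance has a refutation in RCP with Cut.

The outcome of the algorithm does not depend on the order of deletions.

In particular, among shapes without rigid labels, the orderable ones are exactly those on which RCP is always complete.

All our lower bounds rest on one lemma. Let $\sim$ be a congruence of finite index on $\Sigma^*$. A *solution modulo $\sim$* is an assignment $\sigma$ that satisfies the regular constraints and such that, for each equation $x=f(\bar y)$, there are words $u_i\sim\sigma(y_i)$ with $f(\bar u)\sim\sigma(x)$.

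**Lemma 5.2.** A constraint that has a solution modulo every congruence of finite index has no refutation in RCP with Cut.

*Proof.* Suppose it has one. Choose $\sim$ so that every language in the refutation is a union of classes, and let $\sigma$ be a solution modulo $\sim$. Call a node *good* if $\sigma$ satisfies its regular constraints. The root is good, and Close does not apply to a good node.

Any other rule applied to a good node has a good premise. This is clear for Intersect and Cut. For a propagation rule, take the witnesses $\bar u$ of its equation. In Fwd-Prop each $u_i$ lies in $K_i$, so the image contains $f(\bar u)$ and hence $\sigma(x)$. In Bwd-Prop we have $f(\bar u)\in K$, so some product contains $\bar u$ and hence $\sigma(\bar y)$.

The tree thus has an infinite branch, which is impossible. ∎

*Proof of Theorem 5.1.* An accepting run gives (2) by Theorems 4.2 and 4.8, and (2) implies (3). From any run that gets stuck, Appendix B constructs an unsatisfiable instance with a solution modulo every congruence of finite index. By Lemma 5.2, (3) then fails. In particular, one run cannot accept while another gets stuck. ∎

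Both bounds in the definition of rigidity are needed, even for one equation.

**Proposition 5.3.** For each of the following kinds of rational function $g$, some unsatisfiable constraint $x\in K\land x=g(x)$ has no refutation in RCP with Cut:

1. injective functions;
2. length-preserving functions.

*Proof.* Given $\sim$, choose $N\ge1$ with $w^N\sim w^{2N}$ for all words $w$. We apply Lemma 5.2.

For (1), let $g$ double each $a$, and let $K=a^+$. There is no solution, but $a^N$ is a solution modulo $\sim$.

For (2), let $g$ replace every second $b$ by $a$, and let $K$ consist of the words with at least two $b$'s. There is no solution. Put $u=(ba^{2N-1})^{2N}$. Since $a^{4N-1}\sim a^{2N-1}$, we have

$$g(u)=(ba^{4N-1})^N\sim(ba^{2N-1})^N\sim u .\qquad ∎$$

Colourability is also the exact condition for adding one more equation.

**Proposition 5.4.** Suppose that $\psi-\varphi$ is unwindable and the function of $\varphi$ is forwardable and backwardable. Then $\psi$ has an RCP refutation if and only if $\mathrm{Gap}(\psi,\varphi)$ is colourable.

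*Proof.* If the gap is colourable, apply Lemma 4.5 and then Theorem 4.2. Otherwise, for every congruence $\sim$ of finite index, the gap contains a pair of equivalent words. The assignment producing this pair is a solution modulo $\sim$, so Lemma 5.2 applies. ∎

## 6 Related Work

**String constraints.** The closest work is [12], from which we take the proof system (a fragment of that in [7]), conditions (B) and (F), and Lemma 4.4. Its lower bound also follows a branch that cannot be closed, as Lemma 5.2 does. That bound concerns one word equation and also covers Nielsen's rule, which we do not consider. The stabilization method of [5] is complete for chain-free word equations with regular constraints.

The weakly chaining fragment [1] permits certain cycles of length-preserving transducers and removes them by transducer constructions. It is incomparable with ours: it has no reversal, but it contains the constraint of Proposition 5.3(2). TranSMT [13] handles some cycles by composing morphisms and counting factors. Both methods reason about several strings at once. Many of our examples can also be decided by composing transducers; what Theorem 4.2 adds is that regular facts about single variables suffice. Bounded balance is a classical notion, going back to Culik and Salomaa [10].

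**Regular colourings.** Barceló, Figueira and Morvan introduced regular colourings of automatic graphs and related them to recognizable separation [2]. Proposition 5.4 is in the same spirit. They recently proved that colourability of length-preserving automatic graphs is undecidable [3, Corollary 3.5]. Every such graph is the gap of a constraint $z\in K\land x=\pi_1(z)\land x=\pi_2(z)$, where the $\pi_i$ project pairs of letters. By Proposition 5.4, RCP refutability of these constraints is therefore undecidable when the alphabet is part of the input.

The proof of Lemma 4.6 borrows from Cole and Vishkin [9] the idea of recording where two labels first differ and which symbol follows. Its bounded-degree case parallels the theorem that Borel graphs of bounded degree have finite Borel chromatic number [14]. The parity count behind Lemma 4.7 is the one-dimensional case of Tucker's lemma [16].

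## 7 Conclusion and Future Work

RCP is complete for a class of cyclic constraints that strictly extends the orderable fragment. Algorithm 1 finds exactly the shapes for which the five labels guarantee completeness.

Two questions remain. First, our refutations use particular decompositions in Bwd-Prop, whereas any decomposition works for orderable constraints. We have not implemented them, and it is open how to find small ones efficiently. Second, Theorem 5.1 lets each function vary independently. It does not classify the systems over one fixed function, such as concatenation, for which RCP is complete.

## A Proofs for Section 4

*Proof of Lemma 4.4.* For (B), apply Bwd-Prop to $x\in L_x$. If $\sigma$ solves a premise without $\varphi$, then $f(\sigma(\bar y))\in L_x$. Giving $x$ this value solves $\Gamma$, since $x$ has no other occurrence.

For (F), apply Fwd-Prop to the constraints $y_i\in L_{y_i}$. If $\sigma$ solves the premise without $\varphi$, then $\sigma(x)=f(\bar u)$ for some $u_i\in L_{y_i}$. Giving the $y_i$ these values solves $\Gamma$.

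In both cases no such $\sigma$ exists, because $\Gamma$ is unsatisfiable. ∎

*Proof of Lemma 4.5.* Let $C_1,\dots,C_m$ be the colours. Write each $f^{-1}(L_x\cap C_j)$ as a finite union of regular products. Together these products decompose $f^{-1}(L_x)$, so we may apply Bwd-Prop with them.

On the branch of a product $K_1\times\dots\times K_k$ that belongs to colour $j$, apply Fwd-Prop. It adds $x\in f(K_1,\dots,K_k)$, and this language is contained in $L_x\cap C_j$.

Suppose $\sigma$ solves this leaf without $\varphi$. Then it solves $\Gamma-\varphi$, and both $\sigma(x)$ and $f(\sigma(\bar y))$ lie in $L_x\cap C_j$. This is a pair of the gap within one colour, a contradiction. ∎

*Proof of Lemma 4.6.* Suppose each word has at most $k$ forks. Call $q$ a *rival* of $p$ if $q$ is a proper prefix of $p$ and both are forks of some one word. By fact 3, being a fork and being a rival are automatic relations. Hence the languages

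$$F=\{p\#s:p\text{ is a fork of }ps\},\qquad F'=\{q\#r:q\text{ is a rival of }qr\}$$

are regular.

*Each word has boundedly many rivals.* Let $s_1,\dots,s_m\in\Sigma^*$ represent the classes of words of $\Sigma^*$ under the syntactic congruence of $F$. If $q$ is a rival of $p=qr$, then $q\#rs\in F$ for some $s\in\Sigma^*$, and so $q\#rs_i\in F$ for some $i$. Thus $q$ is a fork of one of $ps_1,\dots,ps_m$. It follows that $p$ has at most $km$ rivals.

*Naming the forks.* By induction on length, let $\chi(p)$ be the least number in $\{0,\dots,km\}$ that differs from $\chi(q)$ for all rivals $q$ of $p$. Distinct forks of one word then have distinct values of $\chi$.

Each set $\chi^{-1}(i)$ is regular. Indeed, on the prefixes of a word, $\chi$ is the unique labelling that obeys this recursion. An MSO formula can quantify over such a labelling, check the recursion, and read the label of the whole word. Rivalry between two prefixes is expressed by relativizing a formula for $F'$ to the longer one.

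*The colouring.* For a prefix $p$ of $u$, let $\mathrm{next}(p,u)$ be the letter following $p$, or a special end symbol if $p=u$. Put

$$\kappa(u)=\{(\chi(p),\mathrm{next}(p,u)):p\text{ is a fork of }u\}.$$

This takes finitely many values, each on a regular set by fact 3. Moreover, $\kappa(u)$ is the graph of a partial function, since $\chi$ is injective on the forks of $u$.

Let $(u,v)\in R$ with $u\neq v$, and let $p=\mathrm{lcp}(u,v)$. Then $p$ is a fork of both words, and $\mathrm{next}(p,u)\ne\mathrm{next}(p,v)$. So $\kappa(u)$ and $\kappa(v)$ disagree at $\chi(p)$. ∎

For reversal we need a further lemma. Let $\Delta$ be a finite alphabet with an involution $c\mapsto\bar c$. Extend it to words by $\overline{c_1\cdots c_n}=\bar c_n\cdots\bar c_1$.

**Lemma A.1.** If $K\subseteq\Delta^*$ is regular and $w\ne\bar w$ for all $w\in K$, then $\{(w,\bar w):w\in K\}$ is colourable.

*Proof.* Write $u\approx v$ if $u,v$ are syntactically equivalent for $K$ and so are $\bar u,\bar v$. This is a congruence of finite index that is compatible with the bar. Write $[u]$ for the class of $u$.

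A word $w$ of length $n$ has $2n+1$ factorizations $w=pcq$ with $c\in\Delta\cup\{\varepsilon\}$. Order them from left to right, so that those with $c=\varepsilon$ have even index. Let $t_0,\dots,t_{2n}$ be their triples $([p],c,[q])$. Define an involution on triples by

$$\tau([p],c,[q])=([\bar q],\bar c,[\bar p]).$$

The sequence of triples of $\bar w$ is $\tau(t_{2n}),\dots,\tau(t_0)$.

No triple of a word $w\in K$ is fixed by $\tau$. Otherwise $w=pcq$ with $c=\bar c$ and $q\approx\bar p$. Then $pc\bar p$ would lie in $K$ and equal its own bar.

Give each non-fixed triple a sign, so that $t$ and $\tau(t)$ have opposite signs. For a word $w$ without fixed triples, let $N(w)$ count the pairs of adjacent indices in which the even index has sign $+$ and the odd index has sign $-$. Colour $w$ by

$$(\text{sign of }t_0,\ N(w)\bmod 2),$$

and give all other words one extra colour. The colours are regular, because an automaton can guess the triples and verify them from letter to letter.

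Let $w\in K$. Passing to $\bar w$ reverses the sequence, preserves the parity of indices, and flips all signs. Hence $N(w)+N(\bar w)$ is the number of sign changes in $t_0,\dots,t_{2n}$.

If the first triples of $w$ and $\bar w$ have different signs, the colours differ. Otherwise $t_0$ and $t_{2n}$ have opposite signs. The number of sign changes is then odd, so $N(w)$ and $N(\bar w)$ have different parities, and again the colours differ. ∎

*Proof of Lemma 4.7.* For sign $+$, apply Lemma 4.6. Let $R$ have sign $-$. Then $G=R\cup R^{-1}$ is symmetric, irreflexive and rigid of sign $-$. Let $d$ bound its length difference.

The relation $G;G$ has sign $+$. By Lemma 4.6, some finite regular partition separates all distinct words related by $G;G$. Refine it by length modulo $d+1$, and call the result $\mathcal P$. Let $G_0$ consist of the pairs of $G$ that lie within one class of $\mathcal P$. It suffices to colour $G_0$ and take the common refinement with $\mathcal P$.

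The relation $G_0$ is symmetric, irreflexive and length-preserving. It is rigid of sign $-$, being a finite union of regular restrictions of $G$. Each word has at most one $G_0$-neighbour, since two distinct neighbours would be related by $G;G$ and lie in the same class.

For words of equal length, let $u\otimes v$ be the word over $\Delta=\Sigma\times\Sigma$ with tracks $u$ and $v$. By fact 2,

$$K=\{u\otimes\mathrm{rev}(v):(u,v)\in G_0\}$$

is regular. Let the bar swap the components of a letter. Then

$$\overline{u\otimes\mathrm{rev}(v)}=v\otimes\mathrm{rev}(u).$$

As $G_0$ is irreflexive, no word of $K$ equals its bar. Let $\lambda$ be the colouring given by Lemma A.1.

Colour a word $u$ with $G_0$-neighbour $v$ by $\lambda(u\otimes\mathrm{rev}(v))$. Each of these colours is the first-track projection of a regular subset of $K$, so it is regular. Give the remaining words one extra colour. The last displayed identity shows that $G_0$-neighbours receive different colours. ∎

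## B Proofs for Section 5

We complete the proof of Theorem 5.1. Suppose a run of Algorithm 1 on a shape $S$ ends in a stuck set $E$. Here "rigid" refers to the labels.

### B.1 A Closed Walk

An *occurrence* means an occurrence of a variable in a non-rigid equation of $E$. It is an *output* if it is the left-hand side, and an *input* otherwise. It is *shared* if its variable occurs at least twice in $E$, counting rigid equations too.

**Claim 1.** For every shared occurrence $o$, there are an occurrence $o'$ and a walk of rigid equations between their variables such that $o'\ne o$ or the walk has sign $-$.

*Proof.* Let $v$ be the variable of $o$. If the cluster of $v$ contains the variable of another occurrence, take that occurrence.

Otherwise the cluster has an edge, because $o$ is shared. Every vertex other than $v$ occurs only in rigid equations, so it has degree at least two, as (B) and (F) fail. Hence the cluster is not a tree. By Lemma 4.10 it has a cycle of sign $-$, which gives a walk of sign $-$ from $v$ to itself. Take $o'=o$. ∎

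**Claim 2.** For every occurrence $o'$, its equation has a shared occurrence $o$, possibly equal to $o'$, such that one of the following holds:

- one of $o,o'$ is an input and the other is the output;
- both are the output, and the label is `bwd`;
- both are inputs, and the label is `fwd`.

*Proof.* For the labels `bwd` and `both`, the output is shared, since (B) fails. For `fwd` and `both`, some input is shared, since (F) fails. Choose the output for `bwd`, a shared input for `fwd`, and a shared occurrence on the side opposite to $o'$ for `both`. ∎

By Lemma 4.10, $E$ has a non-rigid equation. Apply the two claims alternately until a shared occurrence repeats. We obtain $\ell\ge1$ and, for $1\le j\le\ell$, occurrences $o_j,o'_j$ and signs $s_j$ with the following properties, where $\ell+1$ is read as $1$:

- a rigid walk of sign $s_j$ joins the variables of $o_j$ and $o'_j$, and $o'_j\ne o_j$ or $s_j=-$;
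- $o'_j$ and $o_{j+1}$ lie in one equation and are related as in Claim 2.

### B.2 The Instance

Let $J=\{-\ell,\dots,-1,1,\dots,\ell\}$. Encode a vector $(n_j)_{j\in J}$ of positive integers, called *counters*, by the word

$$b\,a^{n_{-\ell}}\,b\cdots b\,a^{n_{-1}}\,b\,a^{n_1}\,b\cdots b\,a^{n_\ell}\,b .$$

Constrain every variable of $S$ to the language $L=b(a^+b)^{2\ell}$ of encodings. Interpret symbols labelled $+$ as the identity and symbols labelled $-$ as reversal. Reversal exchanges counters $j$ and $-j$.

A *slot* is an input or output position of a non-rigid equation of $S$, together with an index in $J$. For each $j$, *tie $j$* joins the slots $(o'_j,s_jj)$ and $(o_{j+1},j+1)$. Tie 1 has ratio $r=2$, and all other ties have ratio $r=1$.

The $2\ell$ tied slots are pairwise distinct. Indeed, only $(o_j,j)$ and $(o'_j,s_jj)$ have an index of absolute value $j$, and these two differ.

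Fix a computable map $\theta$ from positive integers to pairs of positive integers that takes every value on every infinite arithmetic progression. For example, let $\theta$ be constant on each interval $[2^i,2^{i+1})$, with every pair used for infinitely many $i$.

We now define the function $f$ of each non-rigid equation of $S$. If some argument is outside $L$, it returns $\varepsilon$. Otherwise it fills the output slots as follows and returns their encoding.

1. If an output slot is tied to an input slot of value $n$, it receives $rn$.
2. If two output slots are tied, they receive $n$ and $rn$, where $n$ is counter 1 of the first argument.
3. If two input slots with values $n,n'$ are tied, the function tests $n'=rn$ and returns $\varepsilon$ if this fails. Otherwise the two components of $\theta(n)$ are *spare values*.
4. Each untied input slot also supplies a spare value. The untied output slots receive spare values according to a fixed injective assignment.

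There are enough spare values. If $t$ ties join inputs to outputs in a $k$-ary equation, there are $2\ell k-t$ spare values and at most $2\ell-t$ untied output slots.

### B.3 Verification

*The labels `bwd` and `both` give backwardable functions.* Item 3 does not occur for these labels. Fix a congruence of finite index that saturates the target language. The class of $f(\bar u)$ depends only on which $u_i$ lie in $L$ and on the classes of their blocks $a^n$. These data divide each argument into finitely many regular languages. The preimage is a union of products of these languages, and testing one tuple from each product computes it.

*The labels `fwd` and `both` give forwardable functions.* Item 2 does not occur for these labels. Let $K_1,\dots,K_k$ be nonempty regular languages. Call a product of nonempty ultimately periodic sets a *box*. By fixing the automaton states at the letters $b$, we can effectively write the counter vectors of $\prod_i(K_i\cap L)$ as a finite union of boxes.

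Each input slot either takes part in one test or feeds at most one output slot. On a box, the different tests and copies therefore vary independently. Copying and doubling preserve ultimate periodicity.

A test on slots that range over $P$ and $P'$ contributes the set of pairs $\theta(\{n\in P:rn\in P'\})$. The argument of $\theta$ is ultimately periodic. If it is finite, its image can be listed. If it is infinite, its image consists of all pairs.

So the nonempty outputs form a computable finite union of boxes, which encodes a regular language. Finally, $\varepsilon$ is an output exactly if some $K_i\not\subseteq L$ or some test can fail on some box. Both conditions are decidable.

*The instance is unsatisfiable.* In a solution all variables lie in $L$, so no function returns $\varepsilon$ and all ties hold. Let $m_j>0$ be the value of the slot $(o_j,j)$. Along the rigid walk, the slot $(o'_j,s_jj)$ gets the same value. Tie $j$ then gives $m_{j+1}=m_j$ for $j\ne1$, while tie 1 doubles or halves the value. Going once around the walk gives $m_1\in\{2m_1,m_1/2\}$, which is impossible.

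*The instance has a solution modulo every congruence $\sim$ of finite index.* Choose $N\ge1$ with $a^N\sim a^{2N}$. All encodings whose counters are positive multiples of $N$ are then equivalent. Assign to every variable the encoding of $(N,\dots,N)$. It lies in $L$ and is fixed by the identity and by reversal.

For a non-rigid equation, choose witnesses as follows. Give each tested pair of input slots the values $n$ and $rn$, where $n$ is a positive multiple of $N$ with $\theta(n)=(N,N)$. Give all other input slots the value $N$. All tests pass, and every output counter is $N$ or $2N$. The inputs and the output are thus equivalent to the assigned word, as required. This completes the proof of Theorem 5.1. ∎
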